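\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Matching the Perturbation to the Demodulator in
Multivariable Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signals of an extremum seeking (ES) law are matched when its average
dynamics are exactly the gradient flow of a smoothed objective. Williams
recently matched a demodulator to the classical sinusoidal perturbation in
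$n$ variables, at the cost of a peak demodulation gain of $2^n$. We ask
whether one can keep the classical demodulator and change the perturbation
instead. We construct such a perturbation explicitly. Its gain is
$\ln n+\ln\ln n+O(1)$, and we prove that this is optimal among all matched
designs up to an additive constant. With the classical perturbation, the
optimal gain is asymptotic to $2n^2/\pi^2$. Because the demodulator has one
tone per channel, stable linear sensor dynamics only rescale the components
of the smoothed gradient. This gives practical stability for locally
Lipschitz objectives under unknown lags and delays, subject to a phase
condition, without slowing the perturbation. In contrast, an arbitrarily
small delay can make the average dynamics of Williams's sinusoidal design
diverge on a coercive convex objective.
\end{abstract}

\section{Introduction}

Multivariable extremum seeking (ES) searches for a minimizer of a measured
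objective $J:\R^n\to\R$ through the update
\[
 \dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t).
\]
The classical perturbation is $S_i=a\sin(\omega_it)$, and the classical
demodulator is $M_i=(2/a)\sin(\omega_it)$. Williams \cite{williams} kept this
perturbation, took rationally independent frequencies, and used
\begin{equation}
 M_i(t)=\frac{2^n}{a}\sin(\omega_it)\prod_{j\ne i}\cos^2(\omega_jt).
 \label{eq:W}
\end{equation}
For every locally Lipschitz $J$, the average system is then the gradient
flow of a convolution $J_a$ of $J$ with a probability density. We call
signals with this property \emph{matched}.

The demodulator \eqref{eq:W} has two costs. Its peak grows exponentially
with $n$, as noted in \cite[Remark~2]{williams}. It also depends on an exact
balance between many harmonics, which sensor dynamics disturb.

Matching is a relation between two signals, so it can be read in the other
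direction. \emph{Can the classical demodulator be kept, and a bounded
perturbation be matched to it?} We show that it can, and that doing so
addresses both costs. We compare designs by their \emph{gain}: the least $B$
such that $|M_i|\le B/a$ in all channels, when $S$ is confined to
$[-a,a]^n$. Keeping the perturbation forces $B$ to grow at least
quadratically in $n$. Keeping the demodulator allows logarithmic growth, and
redesigning both signals saves at most a further additive constant.

\subsection{Literature}

The closest work is \cite{williams}, from which we take the matching
framework and the use of equidistribution. Its general construction starts
from a perturbation with independent channels and solves for the
demodulator. Its three explicit designs have gains $2^n$, $2(3/2)^n$, and
$(\pi/2)^{n+1}$. Filters and dynamic plants are left there as future work.

The divergence theorem gives matched pairs on the Euclidean sphere
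\cite{flaxman} and on the $\ell_1$ sphere \cite{akhavan}. Circular and
spherical perturbations are used for ES in \cite{suttner1,suttner2}. Both
spherical pairs have gain $n$, the slowest growth we know of in earlier
work. Score identities such as Stein's \cite{stein} give matched pairs with
unbounded perturbations. Kaya and Hashemi \cite{kaya} show that, when $M$ is
proportional to $S$, the mean field is always a gradient exactly when the
law of $S$ is spherically symmetric.

Phase conditions for ES with linear dynamics are classical for quadratic
maps \cite{ariyur}. Known delays are compensated in \cite{oliveira}, and
recent results on delay robustness include \cite{jbara,li}. These works
concern smooth maps.

Our lower bound uses the method of bounding a Cheeger constant by a vector
field of large divergence \cite{grieser}. The simplest field we use is the
Shapley value of the airport game \cite{littlechild}. General demodulators
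are treated with the moment measure theorem of Cordero-Erausquin and Klartag
\cite{cek}.

\subsection{Contributions}

\begin{enumerate}
\item We give an explicit bounded perturbation matched to
$M_i=(B/a)\sin(\omega_it)$, using only the original $n$ frequencies. With
$n$ further frequencies it can be made $C^\infty$, at an arbitrarily small
increase in gain.
\item We show that the optimal gain of a matched design is
$\ln n+\ln\ln n+O(1)$, and that our design achieves this. Under the
classical perturbation the optimum is $(2/\pi^2+o(1))n^2$.
\item We show that linear sensor dynamics leave the smoothed objective of
our design unchanged, and deduce practical stability at fixed frequencies.
\item We show that every zero-mean demodulator whose values have a density
admits, after scaling, a matched perturbation.
\end{enumerate}

\textbf{Notation: }
Throughout, $n\ge2$, $H_n=\sum_{l=1}^n1/l$, $\T=\R/2\pi\mathbb Z$, and
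$\imath^2=-1$. A phase $\theta\in\T^r$ is regarded as a uniform random
variable, and $\E$ denotes the mean. We write $\|\cdot\|$ for the Euclidean
norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $y_+=\max\{y,0\}$. Gradients
of Lipschitz functions are taken almost everywhere (a.e.). The class
$\mathcal{KL}$ has its usual meaning.

\section{A Motivating Discussion}
\label{sec:motivation}

We first examine the effect of an unmodeled measurement delay $\tau$ on
\eqref{eq:W}. Take $n=2$, $a=1$, and the coercive convex objective
\begin{equation}
 J(x)=(x_1+x_2)^4-(x_1+x_2)+\delta|x_1-x_2|,\quad\delta>0.
 \label{eq:example}
\end{equation}
The average system is $\dot z=-kF(z)$, where $F(z)$ is the time average of
$J(z+S(t))M(t+\tau)$. Put $b_i=\cos(\omega_i\tau)$ and
$c_i=\cos(2\omega_i\tau)$. Terms that are odd under a reflection
$\theta_j\mapsto\pi-\theta_j$ have zero mean, so
\[
 F_1(z)=2b_1\E\bigl[J(z+\sin\theta)\sin\theta_1
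 (1+c_2\cos2\theta_2)\bigr],
\]
and symmetrically for $F_2$. With $s=z_1+z_2$, expansion gives
\begin{align*}
 F_1(z)&=b_1\bigl(4s^3+(9-3c_2)s-1+O(\delta)\bigr),\\
 F_2(z)&=b_2\bigl(4s^3+(9-3c_1)s-1+O(\delta)\bigr),
\end{align*}
uniformly in $z$.

For every small $\tau>0$ we have $b_1,b_2>0$ and $c_1\ne c_2$. Up to
$O(\delta)$, the sum $F_1+F_2$ is a cubic in $s$ with positive derivative
and a root $s_0>0$. Hence $s$ eventually stays within $O(\delta)$ of $s_0$,
and from then on
\[
 \frac{\mathrm d}{\mathrm dt}\Bigl(\frac{z_1}{b_1}-\frac{z_2}{b_2}\Bigr)
 =k\bigl(3(c_2-c_1)s_0+O(\delta)\bigr).
\]
If $\delta$ is small enough, depending on $\tau$, every solution of the
average system is unbounded. The drift comes from the coefficients $c_i$,
which would be absent with one tone per channel.

To find a perturbation for such a demodulator, set
\begin{equation}
 v_i=\artanh(\sin\theta_i),\qquad \sigma_i=\sgn(\cos\theta_i).
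 \label{eq:v}
\end{equation}
Since $|\mathrm dv_i/\mathrm d\theta_i|=\cosh v_i$ on both branches of the
sine, these $2n$ variables are independent, each $\sigma_i$ is a fair sign,
and each $v_i$ has density
\[
 p(v)=\frac1{\pi\cosh v}.
\]
Moreover,
\begin{equation}
 \sin\theta_i=\tanh v_i=-p'(v_i)/p(v_i).
 \label{eq:score}
\end{equation}
Integration by parts gives $\E[f(v)\sin\theta]=\E[\nabla f(v)]$ for
Lipschitz $f$. Thus $v$ would be a matched perturbation if it were bounded.

Clipping $v_j$ preserves integration by parts in channel $j$. While channel
$j$ is clipped, however, the other channels continue to collect derivatives
along a face of the cube, and the kernels of the channels then differ. Our
design cancels these face contributions by sign changes.

\section{Preliminaries}

\subsection{Matched Designs}

A \emph{design} is a pair of bounded, Borel, a.e.\ continuous maps
$u:\T^r\to[-1,1]^n$ and $m:\T^r\to\R^n$. Given $a>0$ and a rationally
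independent vector $\omega\in(0,\infty)^r$, it generates
\[
 S(t)=a\,u(\omega t),\qquad M(t)=m(\omega t)/a.
\]
Its \emph{gain} is $B=\operatorname{ess\,sup}\|m\|_\infty$.

\begin{definition}
A design is \emph{matched} if there is a probability density $\kappa$,
vanishing outside $[-1,1]^n$, such that
\begin{equation}
 \E[f(u)\,m]=\int\nabla f(x)\,\kappa(x)\dd x
 \label{eq:match}
\end{equation}
for all locally Lipschitz $f:\R^n\to\R$. A matched design is
\emph{pure-tone} if $r\ge n$ and, for all such $f$ and all $i\le n$,
\begin{equation}
 m_i=B\sin\theta_i,\qquad \E[f(u)\cos\theta_i]=0.
 \label{eq:tone}
\end{equation}
\end{definition}

The designs of \cite{williams} are matched in this sense. For a matched
design and a locally Lipschitz $J$, let
$J_a(z)=\int J(z+ax)\kappa(x)\dd x$. This function may be differentiated
under the integral \cite[Proposition~1]{williams}, so \eqref{eq:match} gives
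\begin{equation}
 a^{-1}\E[J(z+au)\,m]=\nabla J_a(z).
 \label{eq:grad}
\end{equation}
The left side shows that $\nabla J_a$ is locally Lipschitz.

\subsection{Equidistribution}

\begin{lemma}
\label{lem:kw}
Let $h:\T^r\to\R$ be bounded, Borel, and a.e.\ continuous, and let $\omega$
be rationally independent. Then
$T^{-1}\int_{t_0}^{t_0+T}h(\omega t)\dd t\to\E h$ as $T\to\infty$,
uniformly in $t_0$.
\end{lemma}

For continuous $h$ this is the uniform Kronecker--Weyl theorem
\cite[Corollary~1]{williams}. In general $h$ is Riemann integrable. It
therefore lies between two continuous functions with arbitrarily close
means, and the lemma follows.

\subsection{Moment Measures}

\begin{theorem}[Cordero-Erausquin and Klartag \cite{cek}]
\label{thm:cek}
Let $\mu$ be a probability measure on $\R^n$ with mean zero, not supported
in a hyperplane. There is a lower semicontinuous convex
$\psi:\R^n\to\R\cup\{+\infty\}$, continuous outside a set of
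$\mathcal H^{n-1}$-measure zero, such that $\int e^{-\psi}=1$ and
$\nabla\psi$ maps the measure $e^{-\psi(v)}\dd v$ to $\mu$.
\end{theorem}

This theorem is used only in Section~\ref{sec:general}.

\section{Perturbation Design for the Classical Demodulator}

Fix a threshold $R>0$. With $v$ and $\sigma$ as in \eqref{eq:v}, let
$I=\{j:|v_j|>R\}$ be the set of saturated channels. Infinite values count as
saturated. Define on $\T^n$
\begin{equation}
 u_i=\begin{cases}
 v_i/R,& I=\emptyset,\\
 \sgn v_i,& I=\{i\},\\
 \sigma_i\sigma_jv_i/R,& I=\{j\},\ j\ne i,\\
 0,& |I|\ge2,
 \end{cases}
 \label{eq:u}
\end{equation}
and
\begin{equation}
 m_i=B_R\sin\theta_i,\qquad B_R=R\,q^{-n},
 \label{eq:m}
\end{equation}
where
\[
 q=\int_{-R}^Rp(v)\dd v=1-\frac4\pi\arctan e^{-R}.
\]
The map $u$ takes values in $[-1,1]^n$ and is continuous off finitely many
hypersurfaces $\theta_j=\mathrm{const}$. Hence $(u,m)$ is a design.

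We allow the objective to be measured through a linear sensor. Let $g$ be a
finite signed measure on $[0,\infty)$, with transfer function
$G(s)=\int e^{-s\tau}g(\mathrm d\tau)$. This covers stable proper rational
filters, delays, and their cascades. The closed loop is
\begin{equation}
\begin{aligned}
 \dot{\hat x}(t)&=-kM(t)\int y(t-\tau)\,g(\mathrm d\tau),\\
 y(t)&=J\bigl(\hat x(t)+S(t)\bigr),\qquad t\ge t_0.
\end{aligned}
\label{eq:loop}
\end{equation}
The initial data are $\hat x(t_0)$ and a bounded Borel history of $y$ on
$(-\infty,t_0)$. Solutions are absolutely continuous and satisfy the
differential equation a.e. The static problem is the case $G=1$.

\begin{assumption}
\label{ass:basic}
$J$ is locally Lipschitz, and $\omega$ is rationally independent.
\end{assumption}

Under this assumption, the integral form of \eqref{eq:loop} is a contraction
on short intervals. Solutions are therefore unique and continue as long as
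they stay bounded.

\section{Averaging Analysis}

We first verify the matching identity, and then average the loop with the
sensor included.

\subsection{The Common Kernel}

\begin{proposition}
\label{prop:design}
The design \eqref{eq:u}--\eqref{eq:m} is pure-tone, with kernel
\[
 \kappa_R(x)=\prod_{j=1}^n\frac{R}{\pi q\cosh(Rx_j)},
 \qquad x\in[-1,1]^n.
\]
\end{proposition}

\begin{proof}
Fix $i$ and $f$, and put $h(v)=f(v/R)$. We split $\E[f(u)\sin\theta_i]$
according to $I$.

Suppose $|I|\ge2$, or $I=\{j\}$ with $j\ne i$. The shift
$\theta_i\mapsto\theta_i+\pi$ reverses both $v_i$ and $\sigma_i$. On these
events it preserves $I$ and $u$ and reverses $\sin\theta_i$. They therefore
contribute zero.

On the two remaining events, the vector $v_{-i}$ of the other coordinates
lies in $[-R,R]^{n-1}$. Write
$\mathrm d\Pi=\prod_{j\ne i}p(v_j)\dd v_j$ on that cube. By
\eqref{eq:score}, the event $I=\emptyset$ contributes
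\[
 -\int\!\!\int_{-R}^Rh(v)p'(v_i)\dd v_i\dd\Pi.
\]
On $I=\{i\}$, the signs $\sigma_i\sigma_j$ may be dropped, since they are
independent of $v$ and $p$ is even. Because
$\int_R^\infty p(v)\tanh v\dd v=p(R)$, this event contributes
\[
 \int\bigl[h(v)p(v_i)\bigr]_{v_i=-R}^{v_i=R}\dd\Pi.
\]
This is the boundary term for integration by parts in $v_i$. Adding the two
contributions gives
\begin{align*}
 \E[f(u)\sin\theta_i]
 &=\int_{[-R,R]^n}\partial_ih(v)\prod_jp(v_j)\dd v\\
 &=\frac{q^n}{R}\int\partial_if(x)\,\kappa_R(x)\dd x,
\end{align*}
which is \eqref{eq:match}.

Finally, replacing every $\theta_j$ by $\pi-\theta_j$ preserves $v$ and
reverses every $\sigma_j$. It thus preserves $u$ and reverses
$\cos\theta_i$. This proves \eqref{eq:tone}.
\end{proof}

\subsection{Averaging Through the Sensor}

Define the frozen-state field and a diagonal matrix by
\begin{align*}
 F(x,t)&=M(t)\int J\bigl(x+S(t-\tau)\bigr)g(\mathrm d\tau),\\
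 D&=\operatorname{diag}\bigl(\operatorname{Re}G(\imath\omega_1),\ldots,
 \operatorname{Re}G(\imath\omega_n)\bigr).
\end{align*}

\begin{proposition}
\label{prop:avg}
Under Assumption~\ref{ass:basic}, every pure-tone design satisfies
\[
 \lim_{T\to\infty}\frac1T\int_{t_1}^{t_1+T}F(x,t)\dd t=D\nabla J_a(x),
\]
uniformly in $t_1\in\R$ and in $x$ on compact sets.
\end{proposition}

\begin{proof}
Fix $\tau$ and write $t'=t-\tau$. Then
\[
 M_i(t)=\frac Ba\bigl(\cos\omega_i\tau\,\sin\omega_it'
 +\sin\omega_i\tau\,\cos\omega_it'\bigr).
\]
By Lemma~\ref{lem:kw}, \eqref{eq:tone}, and \eqref{eq:grad}, the window
average of $M_i(t)J(x+S(t'))$ tends to $\cos(\omega_i\tau)\partial_iJ_a(x)$,
uniformly in $t_1$ and $\tau$. These averages share a Lipschitz constant in
$x$ on each compact set, so the convergence is also uniform there. Integrate
against $g$, using Fubini's theorem and
$\int\cos(\omega_i\tau)g(\mathrm d\tau)=\operatorname{Re}G(\imath\omega_i)$.
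\end{proof}

In the slow time $s=kt$, the average system is therefore
\begin{equation}
 \frac{\mathrm dz}{\mathrm ds}=-D\nabla J_a(z).
 \label{eq:avg}
\end{equation}
The function $J_a$ does not depend on the sensor.

\section{Main Results}

\subsection{The Optimal Gain}

The following lemma supplies lower bounds for all matched designs.

\begin{lemma}
\label{lem:field}
Let $R>0$, and let $w_1,\ldots,w_n\ge0$ be Lipschitz functions on
$\{d\in[0,\infty)^n:\sum_ld_l\le R\}$. Suppose that $w_l=0$ whenever
$d_l=0$, and that
\[
 \sum_{l=1}^nw_l\le1,\qquad
 \sum_{l=1}^n\frac1l\frac{\partial w_l}{\partial d_l}\ge1
 \quad\text{a.e.}
\]
Then every matched design satisfies $\E\|m\|_\infty\ge R$.
\end{lemma}

\begin{proof}
For $x\in[-R,R]^n$, sort the numbers $|x_i|$ as $r_1\ge\cdots\ge r_n$. Put
$r_{n+1}=0$ and $d_l=r_l-r_{l+1}$. If $|x_i|$ has position $l(i)$ in this
order, define
\[
 X_i(x)=\sgn(x_i)\sum_{l\ge l(i)}\frac{w_l(d)}{l}.
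\]
Since $w_l$ vanishes with $d_l$, the sum does not depend on how ties are
broken, and it is zero when $x_i=0$. Thus $X$ is continuous. It is Lipschitz
on each of the finitely many polytopes where the signs and the order are
fixed, hence on the cube. Also $\|X\|_1=\sum_lw_l\le1$.

Where $x_1>\cdots>x_n>0$, we have $X=\sum_l(w_l/l)(e_1+\cdots+e_l)$, with
$e_i$ the coordinate vectors. Differentiation along $e_1+\cdots+e_l$ is
$\partial/\partial d_l$. Hence $\dv X\ge1$ a.e.\ in this region, and by
symmetry a.e.\ in the cube.

Apply the $i$th component of \eqref{eq:match} to a Lipschitz extension of
$x\mapsto X_i(Rx)$, and sum over $i$. This gives
\begin{align*}
 \E\|m\|_\infty&\ge\E[m^\top X(Ru)]\\
 &=R\int(\dv X)(Rx)\,\kappa(x)\dd x\ge R.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Optimal Gain]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item Every matched design, with any number of frequencies, has
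\[
 B\ge\E\|m\|_\infty\ge\max\{H_n,\ H_n+\ln H_n-12\}.
\]
\item With $R=\ln(n\ln n)$, the pure-tone design
\eqref{eq:u}--\eqref{eq:m} has gain
\[
 B_R=\ln n+\ln\ln n+4/\pi+o(1)\quad\text{as }n\to\infty.
\]
\item Among matched designs with $u_i=\sin\theta_i$ for all $i$, the infimal
gain is at least $2(n+1)(n+2)/\pi^2$, and is asymptotic to $2n^2/\pi^2$.
\end{enumerate}
In particular, the infimal gain over all matched designs and the infimal
gain over pure-tone designs are both $\ln n+\ln\ln n+O(1)$.
\end{theorem}

\begin{proof}
1) Lemma~\ref{lem:field} with $R=H_n$ and $w_l=d_l/H_n$ gives the bound
$H_n$. This implies the second bound if $H_n\le e^{12}$. For $H_n>e^{12}$,
Appendix~\ref{app:field} constructs admissible $w_l$ with
$R=H_n-9+\ln(H_n/8)$, and $9+\ln8<12$.

2) Here $q=1-4/(\pi n\ln n)+O(n^{-3})$. Hence
$q^{-n}=1+4/(\pi\ln n)+O((\ln n)^{-2})$. Multiply by $R$.

3) The vector $u$ has density $\rho(x)=\pi^{-n}\prod_j(1-x_j^2)^{-1/2}$.
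By \eqref{eq:match}, the distributional gradient of $\kappa$ on $\R^n$ is
$-\E[m\mid u=x]\rho(x)$. Thus $\kappa\in W^{1,1}(\R^n)$ and
$|\partial_i\kappa|\le B\rho$. Put $\alpha_i=\arccos|x_i|$. Integrating in
the $i$th coordinate from the nearer face gives, for a.e.\ $x$,
\[
 \kappa(x)\le B\rho(x)\,\alpha_i\sin\alpha_i\le B\rho(x)\,\alpha_i^2.
\]
Under $\rho$, the $\alpha_i$ are independent and uniform on $[0,\pi/2]$.
With $\alpha=\min_i\alpha_i$, integration over the cube yields
\[
 1\le B\,\E\alpha^2=\frac{B\pi^2}{2(n+1)(n+2)}.
\]

For the upper bound, let $\chi(x)=\min_j(1-x_j^2)=\sin^2\alpha$. Take
$B=1/\E\sin^2\alpha$ and $\kappa=B\rho\chi$. On almost every coordinate
line through the cube, $\kappa$ is absolutely continuous and vanishes at
both faces. Moreover, a.e.,
\[
 -\frac{\partial_i\kappa}{\rho}=
 \begin{cases}
 Bx_i,&|x_i|=\|x\|_\infty,\\
 -Bx_i\chi(x)/(1-x_i^2),&\text{otherwise}.
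 \end{cases}
\]
This function is a.e.\ continuous and bounded by $B$. Evaluated at $x=u$, it
defines a matched demodulator $m_i$, by integration by parts. Finally,
$\E\sin^2\alpha=\E\alpha^2+O(n^{-4})$.
\end{proof}

\subsection{Practical Stability}

\begin{assumption}
\label{ass:gas}
The point $x_a$ is a globally asymptotically stable equilibrium of
\eqref{eq:avg}. That is, for some $\beta\in\mathcal{KL}$, all solutions obey
$\|z(s)-x_a\|\le\beta(\|z(0)-x_a\|,s)$ for $s\ge0$.
\end{assumption}

For $G=1$ this is the stability hypothesis of \cite{williams}. Suppose that
$J_a$ is coercive with one stationary point, as it is for every strongly
convex $J$. Then $J_a-\min J_a$ is a Lyapunov function for \eqref{eq:avg}
whenever
\begin{equation}
 \operatorname{Re}G(\imath\omega_i)>0,\qquad i=1,\ldots,n.
 \label{eq:phase}
\end{equation}
In that case the assumption holds, with the same $x_a$, for all sensors
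satisfying \eqref{eq:phase}.

\begin{theorem}[Practical Stability]
\label{thm:stab}
Fix a pure-tone design, $a$, $\omega$, and $g$, and let
Assumptions~\ref{ass:basic} and~\ref{ass:gas} hold. For all $\Delta,\nu>0$
there is $k^*>0$ with the following property. If $0<k<k^*$, $t_0\in\R$,
$\|\hat x(t_0)-x_a\|\le\Delta$, and $|y|\le\Delta$ before $t_0$, then the
solution of \eqref{eq:loop} exists for all $t\ge t_0$ and
\[
 \|\hat x(t)-x_a\|\le
 \beta\bigl(\|\hat x(t_0)-x_a\|,k(t-t_0)\bigr)+\nu.
\]
\end{theorem}

\begin{proof}
We follow the finite-horizon approach of \cite{moreau}, giving the details
because \eqref{eq:loop} has memory. Translate $x_a$ to the origin. Choose
$0<\epsilon<\min\{1,\nu/2,\Delta/2\}$ with $\beta(2\epsilon,0)\le\nu/2$, and
$L>0$ with $\beta(\Delta,L)\le\epsilon$. Let $K$ be the closed ball of
radius $\beta(\Delta,0)+1$, and let $Y\ge\Delta$ bound $|J|$ on
$K+[-a,a]^n$.

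Suppose that $\|\hat x(t_1)\|\le\Delta$ and $|y|\le Y$ before $t_1$. Let $z$
solve \eqref{eq:avg} with $z(0)=\hat x(t_1)$. We claim that for small $k$,
uniformly in these data,
\begin{equation}
 \|\hat x(t)-z(k(t-t_1))\|\le\epsilon,\qquad 0\le t-t_1\le L/k.
 \label{eq:close}
\end{equation}
Work up to the first exit of $\hat x$ from $K$, and put
$e=\dot{\hat x}/k+D\nabla J_a(\hat x)$. Then $\|\dot{\hat x}\|\le Ck$ and
$\|e\|\le C$. Here and below, $C$ is independent of $k$, $T$, and the data.

Cut time into blocks of length $T$, starting at $t_1$. Consider a complete
block other than the first, with left endpoint $t'$. For $t$ in this block
and $0\le\tau\le T$, we have $\|\hat x(t-\tau)-\hat x(t')\|\le CkT$. Hence
\[
 \|\dot{\hat x}(t)/k+F(\hat x(t'),t)\|\le CkT+C|g|\bigl((T,\infty)\bigr).
\]
By Proposition~\ref{prop:avg}, the integral of $e$ over the block has norm
at most $T(CkT+\eta(T))$, where $\eta(T)\to0$ as $T\to\infty$, independently
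of $k$ and the data. Adding the first block and a final incomplete one gives
\[
 k\Bigl\|\int_{t_1}^te\Bigr\|\le L\bigl(CkT+\eta(T)\bigr)+2CkT.
\]
With $T=k^{-1/2}$, the right side tends to zero as $k\to0$. Since
$\nabla J_a$ is Lipschitz on $K$, Gronwall's inequality gives
\eqref{eq:close} up to the exit time. As $\epsilon<1$, no exit occurs. This
proves the claim, and also shows that $|y|\le Y$ persists.

Apply the claim on consecutive intervals of length $L/k$. On the first, it
gives the asserted bound and an endpoint of norm at most $2\epsilon$. On
each later interval, $\|\hat x\|\le\beta(2\epsilon,0)+\epsilon\le\nu$, and
the endpoint again has norm at most $2\epsilon$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} concerns the largest demodulation channel under a
hard bound on each input. It does not optimize the mean-square size of a
single channel or the threshold $k^*$. Also, $\kappa_R$ smooths over a
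typical distance of order $a/R$ per coordinate when $R$ is large. At equal
$a$, it therefore smooths less than the kernels of \cite{williams}.
\end{remark}

\section{Alternative Perturbations and Demodulators}

\subsection{Smooth Perturbations}

The signal \eqref{eq:u} has jumps. They can be removed without affecting the
asymptotics in Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:smooth}
For every $R>0$ and $B'>B_R$, there is a pure-tone design on $\T^{2n}$ with
a $C^\infty$ perturbation and gain at most $B'$.
\end{proposition}

The proof is in Appendix~\ref{app:smooth}. The added frequencies do not
appear in the demodulator or in \eqref{eq:phase}.

\subsection{General Demodulators}
\label{sec:general}

Sinusoids are not special for the existence question. The next construction
bounds the perturbation by rescaling each level set of a potential
separately.

\begin{theorem}[General Demodulators]
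\label{thm:general}
Let $m:\T^r\to\R^n$ be bounded, Borel, and a.e.\ continuous. Suppose that
$\E m=0$ and that the law of $m$ has a density. Then there are $b>0$ and
$u:\T^r\to[-1,1]^n$ such that $(u,m/b)$ is a matched design.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:cek} to the law $\mu$ of $m$. Since $\nabla\psi$ is
bounded, $\psi$ is Lipschitz in the interior of its domain. If the domain
were not $\R^n$, then $\psi$ would be discontinuous on its whole boundary,
which has positive $\mathcal H^{n-1}$-measure. So $\psi$ is finite and
Lipschitz on $\R^n$.

The measure $\mu$ has a density and is carried by the domain of the convex
conjugate $\psi^*$. Hence $\psi^*$ is differentiable $\mu$-a.e., and
$\nabla\psi^*(\nabla\psi(v))=v$ for a.e.\ $v$. It follows that
$v(\theta)=\nabla\psi^*(m(\theta))$ has density $e^{-\psi}$ and satisfies
$m=\nabla\psi(v)$ a.e. To define $v$ everywhere, use the least-norm
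subgradient in the interior of the domain of $\psi^*$, and zero elsewhere.
This choice is continuous at points of differentiability, so $v$ is a.e.\
continuous.

For $t>\min\psi$, the set $K_t=\{\psi\le t\}$ is a convex body, because
$e^{-\psi}$ is integrable. Choose a bounded continuous $\lambda\ge0$ on
$[\min\psi,\infty)$, not identically zero, with
$\lambda(t)K_t\subset[-1,1]^n$ for all $t$. Set
\begin{equation}
 u=\lambda(\psi(v))\,v.
 \label{eq:level}
\end{equation}
Let $N$ be the outer unit normal of $K_t$. The coarea formula and the
divergence theorem give
\begin{align*}
 \E[f(u)m]
 &=\int e^{-t}\int_{\partial K_t}f(\lambda(t)v)N
 \dd\mathcal H^{n-1}\dd t\\
 &=\int e^{-t}\lambda(t)\int_{K_t}\nabla f(\lambda(t)v)\dd v\dd t,
\end{align*}
where levels with $\lambda(t)=0$ contribute zero. Put
$b=\int e^{-t}\lambda(t)|K_t|\dd t$. This is positive, and it is finite
because $\int e^{-t}|K_t|\dd t=1$. The last display equals
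$b\int\nabla f\,\kappa$, where $\kappa$ is a mixture of the uniform
densities on the bodies $\lambda(t)K_t$.
\end{proof}

For $m=\sin\theta$, the potential is $\psi(v)=\sum_j\ln(\pi\cosh v_j)$, and
$v$ is given by \eqref{eq:v}. Take $\lambda(t)=2\pi^{2n}e^{-2t}$, which is
admissible because $2|v_i|\le\cosh^2v_i$. Then \eqref{eq:level} becomes
\[
 u_i=2\artanh(\sin\theta_i)\prod_{j=1}^n\cos^2\theta_j.
\]
This extends to a $C^1$ map on $\T^n$. It depends only on $\sin\theta$, so
the design is pure-tone. Taking $f(x)=x_i$ in \eqref{eq:match} shows that
its gain is $3\cdot2^{n-1}$. It is a simple continuous option for small $n$.

\section{Examples}

\subsection{Gains in Moderate Dimension}

Table~\ref{tab:gain} evaluates the formulas above. At $n=100$, our design
has gain below $8$. No matched design has gain below $5$, and none with the
classical perturbation has gain below $2000$.

\begin{table}[ht]
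\caption{Gains of matched designs}
\label{tab:gain}
\centering
\begin{tabular}{lccc}
\hline
 & $n=2$ & $n=10$ & $n=100$\\
\hline
Demodulator \eqref{eq:W} & $4$ & $1024$ & $2^{100}$\\
Lower bound for $u=\sin\theta$ & $2.43$ & $26.7$ & $2087$\\
Spheres \cite{flaxman,akhavan} & $2$ & $10$ & $100$\\
Design \eqref{eq:u}, $R=1.7,\,4,\,7$ & $2.87$ & $5.07$ & $7.87$\\
Universal lower bound $H_n$ & $1.5$ & $2.92$ & $5.18$\\
\hline
\end{tabular}
\end{table}

\subsection{Delays and Filters}

Return to the objective \eqref{eq:example}, now with the design
\eqref{eq:u}--\eqref{eq:m}. The smoothed objective is a coercive strictly
convex function of $x_1+x_2$ plus a coercive even convex function of
$x_1-x_2$. The latter is strictly convex near zero, because $\kappa_R$ is
positive on the cube. Thus $J_a$ is coercive with one stationary point.
Theorem~\ref{thm:stab} applies for every $\delta>0$ and every delay
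$\tau<\pi/(2\max_i\omega_i)$, and the controller need not know $\tau$.

A first-order sensor followed by a washout filter has
\[
 G(s)=\frac{s}{(1+T_0s)(s+h_0)},\qquad T_0,h_0>0.
\]
Its phase lies in $(-\pi/2,\pi/2)$ at every positive frequency, so
\eqref{eq:phase} always holds. For every strongly convex objective, the loop
is therefore practically stable for small $k$, however slow the sensor is
relative to the perturbation.

\section{Conclusion}

Exact smoothed-gradient dynamics can be obtained with the classical
demodulator by changing only the perturbation. The resulting gain,
$\ln n+\ln\ln n+O(1)$, is optimal among all matched designs up to an
additive constant, whereas the classical perturbation forces quadratic
growth. The smoothed objective is also unaffected by linear dynamics between
the objective and the demodulator. Dynamics ahead of the objective distort
the perturbation itself and are not covered here.

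\appendix

\subsection{The Second Term of the Lower Bound}
\label{app:field}

Let $H=H_n>e^{12}$, $L=H/2$, and $R=H-9+\ln(L/4)$. We construct the
functions required by Lemma~\ref{lem:field}. Write $t=\sum_ld_l\le R$ and
$y=t-(H-9)$, and define
\[
 \gamma(t)=\begin{cases}
 e^y/L,&y\le0,\\
 (2e^y-1-y)/L,&y\ge0.
 \end{cases}
\]
This function is $C^1$. Since $e^y\le L/4$, it satisfies
\begin{equation}
 0<\gamma\le\tfrac12,\qquad
 \gamma'=\gamma+y_+/L\le2\gamma\le1.
 \label{eq:gamma}
\end{equation}
For $l\ge2$ put $\phi_l=1-e^{-d_l}$, and let
\[
 A=\sum_{l\ge2}\phi_l,\qquad
 Q=\sum_{l\ge2}\frac{\phi_l}{l},\qquad
 Z=\max\{A,L\}.
\]
Define
\[
 w_1=\gamma\min\{1,2d_1\},\qquad
 w_l=(1-\gamma)\frac{\phi_l}{Z}\quad(l\ge2).
\]
These functions are nonnegative and Lipschitz, their sum is at most $1$, and
$w_l$ vanishes with $d_l$. It remains to check the derivative condition.

Write $\partial_l=\partial/\partial d_l$. From $0\le\gamma'\le2\gamma$ we
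get $\partial_1w_1\ge\gamma'$ a.e. For $l\ge2$, use
$\gamma'\le2(1-\gamma)$, $0\le\partial_lZ\le1$, and $Z\ge1$ to obtain
\begin{align*}
 \partial_lw_l
 &=-\frac{\gamma'\phi_l}{Z}
 +(1-\gamma)\Bigl(\frac{1-\phi_l}{Z}
 -\frac{\phi_l\,\partial_lZ}{Z^2}\Bigr)\\
 &\ge(1-\gamma)\frac{1-4\phi_l}{Z}.
\end{align*}
Therefore
\begin{equation}
 \sum_l\frac{\partial_lw_l}{l}
 \ge\gamma'+(1-\gamma)\frac{H-1-4Q}{Z}.
 \label{eq:div}
\end{equation}

We have $d_l=-\ln(1-\phi_l)\ge\phi_l+\phi_l^2/2$. The Cauchy--Schwarz
inequality and $\sum_{l\ge2}l^{-2}<1$ give $Q^2\le\sum_{l\ge2}\phi_l^2$.
Hence $A+Q^2/2\le t$. If $Z=A$, it follows that
\[
 H-1-4Q-Z\ge H-1-t+\tfrac12Q^2-4Q\ge-y.
\]
If $Z=L$, then $Q\le\sqrt{2R}\le2\sqrt H$, and
\[
 H-1-4Q-Z\ge H/2-1-8\sqrt H\ge0.
\]
In both cases $(H-1-4Q)/Z\ge1-y_+/L$. By \eqref{eq:gamma}, the right side of
\eqref{eq:div} is then at least $\gamma'+1-\gamma-y_+/L=1$, as required.

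\subsection{Proof of Proposition~\ref{prop:smooth}}
\label{app:smooth}

\begin{proof}
We randomize the design \eqref{eq:u}, and then generate the randomness
smoothly from $n$ further phases.

Fix $\delta\in(0,1)$. Let $\xi\in\T^n$ have independent components with a
common smooth even density and $c:=\E\cos\xi_1>1-\delta$. Let $\zeta$ have a
smooth density with compact support in $(-\delta,\delta)^n$. Take $\theta$,
$\xi$, and $\zeta$ independent, and put
\[
 U=\frac{u(\theta+\xi)+\zeta}{1+\delta}.
\]
The phase $\theta+\xi$ is uniform and independent of $(\xi,\zeta)$.
Proposition~\ref{prop:design} therefore gives
\begin{equation}
 \E[e^{\imath\theta_i}f(U)]
 =\frac{\imath c}{(1+\delta)B_R}\int\partial_if\,\tilde\kappa,
 \label{eq:random}
\end{equation}
where $\tilde\kappa$ is the density of $(V+\zeta)/(1+\delta)$ for an
independent $V$ with density $\kappa_R$.

Given $\theta$, the vector $U$ has a density $P_0(\theta,x)$. It is jointly
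smooth and vanishes for $x$ outside a fixed compact subset of $(-1,1)^n$.
Hence
\[
 P(\theta,\alpha)=\frac{1-\delta}{2^n}P_0(\theta,\sin\alpha)
 \prod_j|\cos\alpha_j|+\frac{\delta}{(2\pi)^n}
\]
is smooth and positive on $\T^{2n}$, and is a probability density in
$\alpha$. Under this density, the law of $\sin\alpha$ is a mixture of
$P_0(\theta,\cdot)$, with weight $1-\delta$, and a law that does not depend
on $\theta$.

We now apply the Rosenblatt transformation \cite{rosenblatt}. Let $P_j$ be
the conditional density of $\alpha_j$ given
$\theta,\alpha_1,\ldots,\alpha_{j-1}$, and set
\[
 \varphi_j=2\pi\int_0^{\alpha_j}
 P_j(s\mid\theta,\alpha_1,\ldots,\alpha_{j-1})\dd s\pmod{2\pi}.
\]
The map $(\theta,\alpha)\mapsto(\theta,\varphi)$ is a smooth triangular
bijection of $\T^{2n}$ with Jacobian $(2\pi)^nP>0$. Its inverse
$\alpha(\theta,\varphi)$ is thus smooth, and has conditional density
$P(\theta,\cdot)$ when $(\theta,\varphi)$ is uniform.

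Put $\tilde u=\sin\alpha(\theta,\varphi)$. Since $\E e^{\imath\theta_i}=0$,
the mean $\E[e^{\imath\theta_i}f(\tilde u)]$ is $1-\delta$ times
\eqref{eq:random}. Its imaginary and real parts give \eqref{eq:match} and
\eqref{eq:tone}, with gain $(1+\delta)B_R/((1-\delta)c)$. This tends to
$B_R$ as $\delta\to0$.
\end{proof}

\end{document}
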